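# Separated Inducing Points in Every Dimension via Subquadratic Cover Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse Gaussian process needs inducing points that lie close to the data, for accuracy, and far from each other, for numerical stability. The cover tree theorem of Terenin et al. (2024) provides both, with separation at least as large as the spatial resolution, at a cost exponential in the input dimension $d$. Known subquadratic algorithms for high-dimensional data achieve this guarantee only approximately. We show that it can be achieved exactly for any $N$ points, in any dimension, in $O(dN^{3/2})$ steps per level of the tree, with an absolute constant. The cost is nearly linear unless $d$ is of order $\log N$. Our algorithm is randomized and places the inducing points off the data. Under the Strong Exponential Time Hypothesis, selecting them from the data takes essentially quadratic time. We also show that in high dimension the separation can exceed the resolution by an explicit factor, which tends to the optimal value $\sqrt2$ as $d/\log N$ grows.

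## 1 Introduction

Inducing point methods approximate a Gaussian process posterior using the values of the process at a set of auxiliary inputs (Titsias, 2009). The positions of these inputs affect both the quality of the approximation and the conditioning of the linear systems involved. Terenin et al. (2024) express the two requirements geometrically: every data point should be within distance $\varepsilon$ of an inducing point, and no two inducing points should be closer than $\varepsilon$. Their main theorem constructs such sets at all dyadic scales, at a cost of $2^{O(d)}N$ per scale.

This is nearly optimal for geospatial data. Once $d$ exceeds a small multiple of $\log N$, however, the bound is worse than that of comparing all pairs of points. In this work we ask whether the same guarantees can be obtained in subquadratic time, *whatever the dimension*.

A subset of the data with these two properties is called an $\varepsilon$-net, and fast algorithms for nets are of two kinds. The first kind assumes low dimension. It includes cover trees (Beygelzimer et al., 2006; Elkin and Kurlin, 2023), net-trees and greedy permutations (Har-Peled and Mendel, 2006; Chubet et al., 2024), and grid methods (Har-Peled and Raichel, 2015). Their costs are exponential in the ambient dimension or in an intrinsic one. The second kind works in any dimension, but allows the resolution to exceed the separation by a factor $1+\eta$ (Eppstein et al., 2015; Avarikioti et al., 2017, 2019). Their exponents tend to $2$ as $\eta\to0$. To our knowledge, no algorithm polynomial in $d$ and with exponent below $2$ was known for $\eta=0$.

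| Method | Resolution / separation | Cost per scale | Node locations |
|---|---|---|---|
| Greedy selection | $\le1$ | $O(dN^2)$ | data |
| Terenin et al. (2024) | $\le1$ | $2^{O(d)}N$ | data or local averages |
| Eppstein et al. (2015) | $\le1+\eta$ | $\operatorname{poly}(d)\,N^{1+(1+\eta)^{-2}+o(1)}$ | data |
| Avarikioti et al. (2019) | $\le1+\eta$ | $\operatorname{poly}(d)\,N^{2-\Omega(\eta^{1/3}/\log(1/\eta))}$ | data |
| Theorem 9 | $\le1$ | $O(dN^{3/2})$ | unrestricted |

We make three contributions. We (i) show that a random cloud of candidates around the data can be thinned to a separated set that still covers the data, provided $d$ is at least of order $\log N$. We (ii) show that the proximity searches this requires can be done exactly by hashing, which gives the cover tree guarantees in $O(dN^{3/2})$ steps per level in every dimension. Finally, we (iii) strengthen the guarantee itself in high dimension, raising the ratio of separation to resolution from $1$ towards $\sqrt2$, and show that no larger constant is possible.

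## 2 Inducing Points and Cover Trees

Let $\boldsymbol x$ be a set of $N\ge2$ points in $\mathbb R^d$. We write $B(p,t)$ for the closed Euclidean ball and normalize volume so that $\operatorname{vol}B(p,t)=t^d$. Logarithms are natural unless indicated, and $\tilde O$ hides powers of $\log N$. A *step* is an operation on real numbers or a draw of a uniform or Gaussian variable. Rounding is used only to set parameters and to locate points in a grid.

### 2.1 Separation and Numerical Stability

**Definition 1.** For a finite set $\boldsymbol z\subset\mathbb R^d$, the *separation* and *spatial resolution* are
$$
\operatorname{sep}(\boldsymbol z)=\min_{z\ne z'\in\boldsymbol z}\|z-z'\|,\qquad \operatorname{res}_{\boldsymbol x}(\boldsymbol z)=\max_{x\in\boldsymbol x}\min_{z\in\boldsymbol z}\|x-z\|.
$$
The *covering number* $\operatorname{cov}_{\boldsymbol x}(t)$ is the least number of balls of radius $t$ that cover $\boldsymbol x$.

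Separation controls the condition number of the kernel matrix $\mathbf K_{\boldsymbol{zz}}$.

**Result 2.** *Let $k$ be a continuous stationary kernel on $\mathbb R^d$ with a strictly positive spectral density. Suppose $|k(x,x')|=O(t^{-d}\log^{-2}t)$ as $t=\|x-x'\|\to\infty$. Then for each $\varepsilon>0$, $\operatorname{cond}(\mathbf K_{\boldsymbol{zz}})$ is bounded uniformly over all finite $\boldsymbol z$ with $\operatorname{sep}(\boldsymbol z)\ge\varepsilon$.*

*Proof.* Terenin et al. (2024, Section 3.1), together with Wendland (2004, Theorem 12.3). ∎

### 2.2 Cover Trees

Let $d_{\max}$ be the largest distance from a data point to the mean of the data. Fix $0<\varepsilon<d_{\max}$, and put
$$
L=\lceil\log_2(d_{\max}/\varepsilon)\rceil,\qquad R_\ell=2^{L-\ell}\varepsilon .
$$
The theorem we improve is the following.

**Result 3.** *In $2^{O(d)}NL$ steps one can construct a tree whose levels $\boldsymbol z_0,\dots,\boldsymbol z_L\subset\mathbb R^d$ satisfy*
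$$
\operatorname{res}_{\boldsymbol x}(\boldsymbol z_\ell)\le R_\ell,\qquad \operatorname{sep}(\boldsymbol z_\ell)\ge R_\ell. \tag{1}
$$

*Proof.* Terenin et al. (2024, Section 3.2). Their dimension factor is a product of three packing numbers of Euclidean balls, each exponential in $d$. ∎

### 2.3 A Quadratic Barrier in High Dimension

Faster search alone is unlikely to remove the exponential factor. The next two statements concern the usual word RAM and assume the randomized Strong Exponential Time Hypothesis (SETH).

**Result 4.** *Under SETH, for every $\tau>0$ there is a $C$ such that no algorithm finds a closest pair among $N$ points of $\{0,1\}^d$, with $d\le(\log N)^C$, in time $O(N^{2-\tau})$.*

*Proof.* Karthik and Manurangsi (2020, Theorem 1.4). ∎

**Proposition 5.** *Under SETH, for no $\tau>0$ can one find, in time $\operatorname{poly}(d)N^{2-\tau}$ and with probability $1-1/N$, a subset $\boldsymbol z\subseteq\boldsymbol x$ with $\operatorname{res}_{\boldsymbol x}(\boldsymbol z)\le\varepsilon\le\operatorname{sep}(\boldsymbol z)$.*

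*Proof.* Such a subset equals $\boldsymbol x$ if $\varepsilon<\operatorname{sep}(\boldsymbol x)$, and is proper if $\varepsilon>\operatorname{sep}(\boldsymbol x)$. For $\boldsymbol x\subseteq\{0,1\}^d$, try one rational $\varepsilon$ in each interval $(\sqrt j,\sqrt{j+1})$, for $j=1,\dots,d$. A point omitted from the first proper subset belongs to a closest pair, and a linear scan finds its partner. Now apply Result 4. ∎

Neither Result 2 nor the sparse approximation requires $\boldsymbol z\subseteq\boldsymbol x$. We now use this freedom.

## 3 Cover Trees in Arbitrary Dimension

### 3.1 Separation and Covering via Poisson Processes

In very high dimension, moving each point a unit distance in a fresh direction leaves the points at least about $\sqrt2$ apart. This idea goes back to Klee (1981) in Hilbert space; see also De Bernardi et al. (2025). It breaks down when $N$ is a large exponential in $d$, because there are too few nearly orthogonal directions.

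We replace it with a volume estimate. For $a>0$, define
$$
\varphi_a(T)=\begin{cases}T-T^2/(4a)&0\le T\le 2a,\\ a&T\ge2a.\end{cases}
$$
This function is continuous and nondecreasing in both $a$ and $T$.

**Lemma 6.** *If $V,V'\subset\mathbb R^d$ have volume at most $a^{d/2}$, then the set of pairs $(z,z')\in V\times V'$ with $\|z-z'\|^2\le T$ has measure at most*
$$
(\operatorname{vol}V+\operatorname{vol}V')\,\varphi_a(T)^{d/2}.
$$

*Proof.* Appendix A.1. ∎

The union of the unit balls around the data has volume at most $N$. Since $\varphi_a(1)<1$, a random step of length at most one almost always leaves this union when $\log N=O(d)$, and the same is true of each of its subsets. As a consequence, random candidates in the union can be ordered so that each conflicts with few earlier ones, even though it may conflict with many in total. Greedy selection in this order then keeps enough candidates to cover all the data.

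Algorithm 1 carries this out at unit scale. It uses the constants
$$
D=\max(60,\lceil10\log_2N\rceil),\qquad\lambda=8D^4 .
$$

> **Algorithm 1: Poisson Inducing Points**
>
> **Input:** a set $\boldsymbol y$ of at most $N$ points, a target separation $\sigma\ge1$, and $a,b\ge1$ with $(ab)^{d/2}=N$.
>
> 1. Split $\boldsymbol y$ arbitrarily into at most $3b^{d/2}$ groups of at most $\lfloor a^{d/2}\rfloor$ points.
> 2. For each $y$, draw a $\operatorname{Poisson}(\lambda)$ number of independent uniform *proposals* in $B(y,1)$. They are *owned* by $y$, belong to its group, and are initially *live*.
> 3. Visit the points of each group in uniformly random order. At $y$, find the group's live proposals in $B(y,1)$. Those owned by $y$ become *candidates* and the others are discarded. All of them cease to be live.
> 4. Join any two candidates, from any groups, at distance at most $\sigma$. Repeatedly remove a vertex of minimum degree from this graph, and order the candidates in reverse order of removal.
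> 5. Mark each candidate independently with probability $1/(2D)$. Go through the marked candidates in order, *accepting* each one that has no accepted neighbor.
> 6. For each $y$, list the set $S_y$ of candidates of its group in $B(y,1)$. Among the members of $S_y$ and their earlier neighbors, choose an accepted point $z(y)\in B(y,1)$. Fail if there is none.
>
> **Return** $\boldsymbol z=\{z(y):y\in\boldsymbol y\}$.

Step 3 is the rule of Karp et al. (1989) for sampling from a union, and Step 4 is the ordering of Matula and Beck (1983). Passing from a Poisson process to a graph with controlled degrees and codegrees follows the sphere packing work of Campos et al. (2023).

**Proposition 7.** *Suppose that*
$$
12\lambda\,\big(b\,\varphi_a(\sigma^2)\big)^{d/2}\le1. \tag{2}
$$
*Then, with probability at least $1-N^{-3}$, every candidate has at most $D$ earlier neighbors, and Algorithm 1 returns a set with $\operatorname{res}_{\boldsymbol y}(\boldsymbol z)\le1$, $\operatorname{sep}(\boldsymbol z)>\sigma$ and $|\boldsymbol z|\le|\boldsymbol y|$.*

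*Proof.* Appendix A.2. ∎

### 3.2 Subquadratic Construction via Hashing

Steps 3, 4 and 6 require exact proximity searches. Hashing is slow at these when many pairs lie just beyond the search radius. Here, however, every stored point is random, so the number of pairs at each distance is bounded by a volume. Charikar et al. (2020) exploit density constraints in a similar way for kernel density estimation.

The groups balance two effects. Small groups make Steps 3 and 6 cheap, while having few groups keeps the graph of Step 4 sparse.

We say that a procedure has *cost $t$ and error $\delta$* if its output is correct on an event $E$ of probability at least $1-\delta$, and its number of steps $S$ satisfies $\mathbb E[S\mathbf 1_E]\le t$.

**Proposition 8.** *There are absolute constants $\rho\in(0.48,\frac12)$ and $\sigma\in(1,\sqrt{1.1}]$ with the following property. Fix $\zeta>0$ and let $N$ be sufficiently large. Suppose $A=N^{2/d}$ lies in $[1.04,100]$, and put*
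$$
a=\max\big(\sqrt A,\;A-\tfrac14\big),\qquad b=A/a. \tag{3}
$$
*Then Algorithm 1 can be implemented to meet the guarantees of Proposition 7 with cost $\tilde O(dN^{1+\rho+\zeta})$ and error $2N^{-3}$.*

*Proof.* Appendix C. ∎

Outside this range of $A$, simpler methods suffice. Moreover, the margin $\sigma>1$ lets us first replace the data by a coarse cover, which keeps the number of nodes under control. This gives the following construction of one level.

> **Algorithm 2: One Level at Radius $R$**
>
> 1. If $A=N^{2/d}>100$, compute a greedy $R$-net by hashing and return it.
> 2. Otherwise put $t=(1-1/\sigma)R$, and compute $\boldsymbol y\subseteq\boldsymbol x$ with $\operatorname{res}_{\boldsymbol x}(\boldsymbol y)\le t$ and $\operatorname{sep}(\boldsymbol y)>t\sqrt\rho$. From now on, measure lengths in units of $R/\sigma$.
> 3. If $A\ge1.04$, run Algorithm 1 on $\boldsymbol y$ with the parameters (3).
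> 4. If $A<1.04$, return one independent uniform point $z(y)\in B(y,1)$ for each $y\in\boldsymbol y$.

We can now state the main result.

**Theorem 9.** *There are absolute constants $C,c>0$ and a randomized algorithm that, for every $d$, every set $\boldsymbol x$ of $N$ points in $\mathbb R^d$ and every $0<\varepsilon<d_{\max}$, terminates in at most*
$$
C\,d\,N^{3/2}L
$$
*steps. With probability at least $1-1/N$, it returns a tree whose levels $\boldsymbol z_0,\dots,\boldsymbol z_L$ satisfy*
$$
\operatorname{res}_{\boldsymbol x}(\boldsymbol z_\ell)\le R_\ell,\qquad\operatorname{sep}(\boldsymbol z_\ell)\ge R_\ell,\qquad|\boldsymbol z_\ell|\le\operatorname{cov}_{\boldsymbol x}(cR_\ell).
$$
*At level $\ell$, each data point is assigned to a node within distance $R_\ell$. For $\ell\ge1$, each node is within $\frac32R_{\ell-1}$ of its parent.*

*For each fixed $\tau\in(0,\frac12)$, if $d\le\frac\tau3\log N$ or $d\ge51\log N$, the same holds with $CdN^{1+\tau}L$ steps, where now $C$ and $c$ depend on $\tau$.*

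*Proof.* Appendix C. ∎

The number of levels and the guarantees (1) are exactly those of Result 3. The size bound says that no set with fewer points attains resolution $cR_\ell$. Two features of the earlier construction that are not part of Result 3 hold here with weaker constants: a greedy net satisfies the size bound with $c=\frac12$, and the earlier tree keeps children within $R_{\ell-1}$ of their parents. Neither affects stability.

**Corollary 10.** *Let $k$ be as in Result 2. In $O(dN^{3/2})$ steps, with probability at least $1-1/N$, one can compute at most $\operatorname{cov}_{\boldsymbol x}(c\varepsilon)$ inducing points with resolution at most $\varepsilon$, for which $\operatorname{cond}(\mathbf K_{\boldsymbol{zz}})$ is bounded in terms of $k$, $d$ and $\varepsilon$ alone.*

*Proof.* Apply the proof of Theorem 9 to the single level of radius $\varepsilon$, and use Result 2. ∎

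### 3.3 Additional Separation in High Dimension

So far we have used only a small margin $\sigma>1$. If we optimize separation instead of running time, Algorithm 1 improves on (1) itself. Define
$$
\sigma_*(N,d)=\left(\frac{2}{1+\sqrt{1-N^{-2/d}}}\right)^{1/2}.
$$
This is a constant greater than $1$ when $d$ is proportional to $\log N$, and it tends to $\sqrt2$ as $d/\log N\to\infty$.

**Theorem 11.** *For every $\eta>0$ there is a $d_0$ such that, for all $d\ge d_0$, all sets $\boldsymbol x$ of $N$ points in $\mathbb R^d$ and all $\varepsilon>0$, some set $\boldsymbol z$ of at most $N$ points satisfies*
$$
\operatorname{res}_{\boldsymbol x}(\boldsymbol z)\le\varepsilon,\qquad\operatorname{sep}(\boldsymbol z)\ge(\sigma_*(N,d)-\eta)\,\varepsilon .
$$
*Such a set can be found with probability at least $1-N^{-3}$ in $\tilde O(dN^2)$ expected steps.*

*Proof.* Appendix D. ∎

The limiting constant is sharp, however many dimensions are available.

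**Proposition 12.** *For every $\eta>0$ there are an $n$ and a finite set $\boldsymbol x\subset\mathbb R^n$ such that, for all $d\ge n$, every finite $\boldsymbol z\subset\mathbb R^d$ with $\operatorname{res}_{\boldsymbol x}(\boldsymbol z)\le1$ has $\operatorname{sep}(\boldsymbol z)\le\sqrt2+\eta$.*

*Proof.* Appendix D. ∎

## 4 Conclusion

The resolution and separation guarantees of the cover tree can be met exactly in $O(dN^{3/2})$ steps per level in every dimension, and in high dimension the separation can be increased by a factor approaching $\sqrt2$. Both improvements come from moving the inducing points off the data.

Our results are asymptotic. We have not optimized the constants or tested the method numerically, and for fixed small $d$ the deterministic algorithm of Result 3 remains faster. We leave open whether nearly linear time is possible when $d$ is of order $\log N$, and whether $c$ can be brought close to $\frac12$ in subquadratic time.

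## Appendix A. Poisson Inducing Points

### A.1 Volume Estimates

Closely related estimates appear in the work of Jenssen et al. (2019) and Gil Fernández et al. (2021) on sphere packings. The latter also use rearrangement.

**Lemma 13.** *If $\|p-q\|^2\ge a$, then $\operatorname{vol}\big(B(p,\sqrt a)\cap B(q,\sqrt T)\big)\le\varphi_a(T)^{d/2}$.*

*Proof.* The claim is trivial for $T\ge2a$. Otherwise put $\theta=T/(2a)$ and $m=\theta p+(1-\theta)q$. Every $w$ in the intersection satisfies
$$
\|w-m\|^2=\theta\|w-p\|^2+(1-\theta)\|w-q\|^2-\theta(1-\theta)\|p-q\|^2\le\theta^2a+(1-\theta)T=\varphi_a(T).\qquad∎
$$

**Result 14** (Riesz rearrangement inequality). *For sets $V,V'$ of finite volume, the measure of $\{(z,z')\in V\times V':\|z-z'\|^2\le T\}$ does not decrease when $V$ and $V'$ are replaced by balls of the same volumes centered at the origin.*

*Proof.* Lieb and Loss (2001, Theorem 3.7). ∎

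*Proof of Lemma 6.* By Result 14, we may take $V$ and $V'$ to be centered balls of radius at most $\sqrt a$. Fix a nonzero $z\in V$. By Lemma 13, the points $z'$ with $\|z'\|\le\|z\|$ and $\|z-z'\|^2\le T$ have volume at most $\varphi_{\|z\|^2}(T)^{d/2}\le\varphi_a(T)^{d/2}$. Pairs with $\|z'\|\le\|z\|$ therefore contribute at most $\operatorname{vol}(V)\varphi_a(T)^{d/2}$. Exchanging the roles of $V$ and $V'$ bounds the remaining pairs. ∎

**Lemma 15.** *Let $|\boldsymbol y|\le N$, $N^{2/d}\le1.04$ and $\sigma^2\le1.1$. Independent uniform points $z(y)\in B(y,1)$ have separation greater than $\sigma$ with probability at least $1-N^{-3}$.*

*Proof.* By Lemma 6 with $a=1$, a given pair is within distance $\sigma$ with probability at most $2\varphi_1(\sigma^2)^{d/2}$. Since $\varphi_1(1.1)<0.8<1.04^{-5}$, this is at most $2N^{-5}$. There are fewer than $N^2/2$ pairs. ∎

### A.2 Selection of Candidates

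We use the Mecke formula (Last and Penrose, 2017, Chapter 4). For a Poisson process $P$ with finite atomless intensity $\nu$ and a measurable $f\ge0$, it states that
$$
\mathbb E\sum_{z\in P}f(z,P\setminus\{z\})=\int\mathbb Ef(z,P)\,d\nu(z).
$$
We apply it to the candidates together with their group labels. We also use that a Poisson variable of mean at most $1$ exceeds $D$ with probability at most $1/(D+1)!\le2^{-D}$.

*Proof of Proposition 7.* Step 1 is possible because $\lfloor a^{d/2}\rfloor\ge a^{d/2}/2$, so $2b^{d/2}+1\le3b^{d/2}$ groups suffice.

*The law of the candidates.* Let $W_g$ be the union of the unit balls around the points of group $g$, so that $\operatorname{vol}W_g\le a^{d/2}$. Condition on the order $y_1,y_2,\dots$ of this group. A proposal owned by $y_i$ becomes a candidate exactly when it lies in $B(y_i,1)\setminus\bigcup_{j<i}B(y_j,1)$. These sets partition $W_g$. The group's candidates therefore form a Poisson process of constant intensity $\lambda$ on $W_g$.

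The groups are independent, so all candidates together form a Poisson process with intensity
$$
\nu(V)=\lambda\sum_g\operatorname{vol}(V\cap W_g),\qquad\nu(\mathbb R^d)\le\lambda N .
$$
Apply Lemma 6 to $V\cap W_g$ and $V\cap W_{g'}$, and sum over ordered pairs of groups. For every measurable $V$ and every $T\ge0$, this gives
$$
\int_V\nu\big(V\cap B(z,\sqrt T)\big)\,d\nu(z)\le6\lambda\,\big(b\varphi_a(T)\big)^{d/2}\,\nu(V). \tag{4}
$$

*Depth.* Define deterministic sets by $V_0=\mathbb R^d$ and
$$
V_{j+1}=\{z\in V_j:\nu(V_j\cap B(z,\sigma))>1\}.
$$
By (2), (4) and Markov's inequality, $\nu(V_{j+1})\le\nu(V_j)/2$. Hence $\nu$-almost every $z$ has a finite *depth*, namely the last $j$ with $z\in V_j$. For such a point, the part of $B(z,\sigma)$ of equal or greater depth has $\nu$-measure at most $1$. The algorithm never computes these sets.

*Three likely events.* Consider the following properties.

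- (E1) Every candidate has at most $D$ neighbors of equal or greater depth.
- (E2) For every $y$, each candidate outside $B(y,1)$ has at most $D$ neighbors in $S_y$.
- (E3) For every $y$, we have $|S_y|\ge\lambda/2$.

By the Mecke formula, (E1) fails with probability at most $\lambda N2^{-D}$.

The set $S_y$ is a Poisson process of intensity $\lambda$ on $B(y,1)$. For $z\notin B(y,1)$, Lemma 13 shows that $|S_y\cap B(z,\sigma)|$ has mean at most $\lambda\varphi_1(\sigma^2)^{d/2}$. This is at most $1$ by (2), since $\varphi_1\le b\varphi_a$. By the Mecke formula and a union bound over $y$, (E2) fails with probability at most $\lambda N^22^{-D}$.

By the Chernoff bound, (E3) fails with probability at most $Ne^{-\lambda/8}$.

Now fix candidates satisfying (E1)–(E3). In any induced subgraph, a vertex of least depth has degree at most $D$. Every vertex removed in Step 4 thus has degree at most $D$ at the time of its removal. Equivalently, it has at most $D$ earlier neighbors.

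*Covering.* Fix $y$. For $v\in S_y$, let $F(v)$ be the set of earlier neighbors of $v$ outside $B(y,1)$. Then $|F(v)|\le D$, and by (E2) the set $F(v)$ meets $F(v')$ for at most $D(D-1)$ other $v'\in S_y$. Choosing greedily, we obtain $S'\subseteq S_y$ such that the sets $F(v)$, $v\in S'$, are pairwise disjoint and
$$
|S'|\ge|S_y|/D^2\ge4D^2 .
$$

For $v\in S'$, consider the event that $v$ is marked and no member of $F(v)$ is marked. These events depend on disjoint sets of marks, so they are independent. Each has probability at least $\frac1{2D}(1-\frac D{2D})=\frac1{4D}$. Hence one of them occurs, except with probability at most $e^{-D}$.

Suppose the event for $v$ occurs. Either $v$ is accepted, or an earlier neighbor of $v$ is accepted. In the second case that neighbor is marked, so it is not in $F(v)$, and therefore lies in $B(y,1)$. In both cases Step 6 succeeds for $y$.

Accepted points are pairwise nonadjacent, so $\operatorname{sep}(\boldsymbol z)>\sigma$. The total failure probability is at most $4\lambda N^22^{-D}$. Since $4\lambda\le2^{D/2}$ for $D\ge60$, and $2^{D/2}\ge N^5$, this is at most $N^{-3}$. ∎

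## Appendix B. Proximity Search

Throughout this appendix, $\rho\in(0,1)$ and $\zeta>0$ are fixed, and constants may depend on them.

### B.1 Collision Probabilities

We use the ball partitioning hash of Andoni and Indyk (2006). We include a proof because we need a bound at all distances simultaneously.

**Lemma 16.** *There is a $c_0>0$ such that for all $N,d$ and $r>0$ there is a random function $h$ on $\mathbb R^d$ with the following properties. It can be evaluated at any given point in $O(d\log N)$ expected steps. If $\|p-q\|^2=Tr^2$, then*
$$
\mathbb P(h(p)=h(q))\le N^{\zeta-\min(\rho T,1)},
$$
*and if moreover $T\le1$, then $\mathbb P(h(p)=h(q))\ge c_0N^{-\rho}$.*

*Proof.* Take $r=1$. Let $w\ge1$ and $n\in\mathbb N$ be constants to be chosen, and put $\alpha=1/(4w^2)$. Let $\Gamma$ be an $n\times d$ matrix of independent $\mathcal N(0,1/n)$ entries. Take a sequence of independent uniform translates of the lattice $4w\mathbb Z^n$, generated as needed.

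Define $h_0(p)$ to be the index of the first translate that has a point within distance $w$ of $\Gamma p$, together with that point. Each translate captures $\Gamma p$ in this sense with a constant probability $\kappa>0$. Thus $h_0(p)$ takes $O(d)$ expected steps to evaluate.

Condition on $\Gamma$ and let $u=\|\Gamma p-\Gamma q\|$. Let $I(u)$ be the fraction of a ball of radius $w$ in $\mathbb R^n$ that is covered by its translate at distance $u$. A lattice translate captures both projections with the same point with probability $\kappa I(u)$. It captures at least one of them with probability between $\kappa$ and $2\kappa$. The conditional collision probability therefore lies between $I(u)/2$ and $I(u)$.

The intersection of the two balls is empty or lies in a ball of radius $\sqrt{w^2-u^2/4}$, so $I(u)\le e^{-n\alpha u^2/2}$. As $u^2$ has the law of $T\chi_n^2/n$, we obtain
$$
\mathbb P(h_0(p)=h_0(q))\le(1+\alpha T)^{-n/2}.
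$$

For $u\le1$, the intersection contains two cones of height $w/2$ on opposite sides of an $(n-1)$-dimensional ball of radius $w\sqrt{1-\alpha}$. Comparing them with the cylinder circumscribed about a ball of radius $w$ gives $I(u)\ge(1-\alpha)^{n/2}/(2n)$. Also, $\mathbb P(\chi_n^2\le n)\ge\frac14$ for large $n$. Put $\beta=\alpha+2\alpha^2$, which exceeds $-\log(1-\alpha)$. For $n$ large in terms of $\alpha$, and $T\le1$, it follows that
$$
\mathbb P(h_0(p)=h_0(q))\ge\frac{(1-\alpha)^{n/2}}{16n}\ge e^{-n\beta/2}.
$$

Let $h$ concatenate $\lceil2\rho\log N/(n\beta)\rceil$ independent copies of $h_0$. The lower bound holds with $c_0=e^{-n\beta/2}$. The upper bound becomes $N^{-\rho\log(1+\alpha T)/\beta}$. The function $T\mapsto\rho\log(1+\alpha T)/\beta$ is increasing, and converges to $\rho T$ uniformly on $[0,1/\rho]$ as $\alpha\to0$. It remains to choose $w$ large, and then $n$. ∎

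### B.2 Exact Search under Density Constraints

A *search structure of radius $r$* stores its points in $J=\lceil10c_0^{-1}N^\rho\log N\rceil$ dictionaries, keyed by independent copies of $h$. A query computes its distance to each stored point with which it collides, and reports those within distance $r$.

An insertion, deletion or query takes $\tilde O(dN^\rho)$ expected steps, plus $O(d)$ steps per collision. A given pair at distance at most $r$ is missed with probability at most $N^{-10}$.

**Lemma 17.** *Consider a random sequence of insertions, deletions and queries, independent of the hash functions, with expected length at most $K$. Let $Q(T)$ count the pairs at squared distance at most $Tr^2$ that consist of a query and a point stored at the time of that query. Suppose*
$$
\mathbb EQ(T)\le KN^{\min(\rho T,1)}\quad\text{for all }T\ge0. \tag{5}
$$
*Then the sequence takes $\tilde O(dKN^{\rho+\zeta})$ expected steps, and all queries are answered exactly with probability at least $1-KN^{-9}$.*

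*Proof.* The probability of a miss is at most $N^{-10}\mathbb EQ(1)\le KN^{-9}$.

Divide $[0,1/\rho]$ into $O(\log N)$ intervals $[T',T'']$ of length at most $1/\log N$. In one dictionary, the pairs whose value of $T$ lies in such an interval cause at most $KN^{\rho T''}N^{\zeta-\rho T'}\le eKN^\zeta$ expected collisions. The expected number of remaining pairs is at most $KN$, and each collides with probability at most $N^{\zeta-1}$. Summing over the $J$ dictionaries proves the claim. ∎

The operations of an algorithm may depend on earlier answers. In that case we apply Lemma 17 to the *ideal run*, in which all answers are exact. This run does not depend on the hash functions, and the actual run coincides with it unless one of its pairs is missed. The lemma thus bounds the cost and error of the actual run.

### B.3 Greedy Covers

Part (a) below is the approximate net algorithm of Eppstein et al. (2015).

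**Lemma 18.** *Each of the following can be computed, together with an assignment of the data witnessing its resolution, with cost $\tilde O(dN^{1+\rho+\zeta})$ and error $O(N^{-8})$.*

*(a) For any $t>0$, a set $\boldsymbol y\subseteq\boldsymbol x$ with $\operatorname{res}_{\boldsymbol x}(\boldsymbol y)\le t$ and $\operatorname{sep}(\boldsymbol y)>t\sqrt\rho$.*

*(b) If $3^d\le N^\rho$, for any $R>0$, a set $\boldsymbol z\subseteq\boldsymbol x$ with $\operatorname{res}_{\boldsymbol x}(\boldsymbol z)\le R<\operatorname{sep}(\boldsymbol z)$.*

*Proof.* (a) Store the data in a structure of radius $r=t\sqrt\rho$. While points remain, select one, say $y$. Assign to $y$ and delete every stored point that collides with it and lies within distance $t$, including $y$ itself. If no pair within distance $r$ is missed, the selected points have separation greater than $r$.

A stored point takes part in at most $J$ collisions at distance at most $t$ before it is deleted. Pairs at greater distance have $T>1/\rho$, so they cause at most $JN^2N^{\zeta-1}$ expected collisions. This gives the stated cost.

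(b) Use radius $r=R$. Repeatedly select the first stored point, and assign to it and delete all stored points within distance $R$. In the ideal run, $Q(T)\le N$ for $T\le1$, because each pair counted causes a deletion.

The selected points are $R$-separated. By comparing volumes, at most $(2\sqrt T+1)^d$ of them lie within distance $R\sqrt T$ of a given data point. For $T\ge1$ we have $(2\sqrt T+1)^d\le3^{Td}\le N^{\rho T}$. Since also $Q(T)\le N^2$, condition (5) holds with $K=3N$. ∎

## Appendix C. Cover Trees

The exponent $3/2$ comes from the following inequalities.

**Lemma 19.** *There are $\rho\in(0.48,\frac12)$, $\sigma\in(1,\sqrt{1.1}]$ and $\gamma<1$ such that, for all $A\in[1.04,100]$ and $T\ge0$, with $a,b$ as in (3),*
$$
b\varphi_a(\sigma^2)\le\gamma,\qquad\min(\sigma^2T,a)\le A^{\min(\rho T,1)},\qquad b\varphi_a(\sigma^2T)\le A^{\min(\rho T,1)}. \tag{6}
$$

*Proof.* From (3) we have $a>1$ and $b=\min(a,1+\frac1{4a})$. We first prove the strict inequalities
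$$
b\varphi_a(1)<1,\qquad\min(T,a)<A^{T/2},\qquad b\varphi_a(T)<A^{T/2}. \tag{7}
$$
The first holds because $b\varphi_a(1)\le(1+\frac1{4a})(1-\frac1{4a})$. For $T\le1$, the second is immediate and the third follows from the first. So let $T>1$.

For the second inequality, if $a=\sqrt A$ then $a<A^{T/2}$. Otherwise $A=a+\frac14$. Put $u=\min(T,a)>1$, so that $A^T\ge(u+\frac14)^u$. It suffices to show that $(u+\frac14)^u>u^2$, or equivalently
$$
u\log\Big(1+\frac1{4u}\Big)>(2-u)\log u .
$$
The left side increases with $u$, so it is at least $\log\frac54>0.22$. The right side is nonpositive for $u\ge2$. On $[1,2]$, the tangent to the logarithm at $\frac32$ gives $\log u\le\frac23(u-\frac78)$. The right side is then at most $\frac23(\frac9{16})^2<0.22$.

For the third inequality, if $T\ge2a$ then $T>2$ and $b\varphi_a(T)=A<A^{T/2}$. Otherwise put $G=\sqrt A$ and $S=T\sqrt{b/a}\le T$. Then
$$
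b\varphi_a(T)=GS-\frac{S^2}4=(G-1)S+\Big(S-\frac{S^2}4\Big)\le(G-1)T+1<G^T,
$$
where the last step is Bernoulli's inequality. This proves (7).

All the functions involved are continuous, and $[1.04,100]\times[0,3]$ is compact. Hence we can choose $\rho$ slightly below $\frac12$, $\sigma$ slightly above $1$ and $\gamma<1$ so that, on this set, $b\varphi_a(\sigma^2)\le\gamma$ and the other two left sides in (6) are at most $A^{\rho T}$. Those two left sides are also at most $ab=A$ for every $T$. Since $\rho T>1$ for $T\ge3$, (6) follows. ∎

*Proof of Proposition 8.* Take the constants of Lemma 19. Since $d/2\ge\log N/\log100$, the quantity $\gamma^{d/2}$ is at most a fixed negative power of $N$. As $\lambda=O(\log^4N)$, condition (2) holds for large $N$, and Proposition 7 applies to the ideal run.

Implement Steps 3, 4 and 6 with search structures of radius $\sigma$. In Steps 3 and 6, keep separate dictionaries for each group, and ignore reported points at distance greater than $1$. Only pairs from the same group then count towards $Q(T)$ in those steps. We verify (5), using $A^{d/2}=N$.

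*Step 3.* The stored points are the live proposals. Fix a point $y$ of group $g$. For $z\in W_g$, let $\mu(z)\ge1$ be the number of points of the group in $B(z,1)$. The group's proposals have intensity $\lambda\mu(z)$ and are independent of the random order.

A proposal at $z$ is live when $y$ is visited exactly when none of these $\mu(z)$ points precedes $y$. This has probability $1/\mu(z)$ if $y$ is one of them, and $1/(\mu(z)+1)$ otherwise. The expected number of live proposals within distance $\sigma\sqrt T$ of $y$ is therefore at most
$$
\lambda\operatorname{vol}\big(W_g\cap B(y,\sigma\sqrt T)\big)\le\lambda\min(\sigma^2T,a)^{d/2}\le\lambda N^{\min(\rho T,1)}.
$$
There are at most $N$ queries.

*Step 4.* Store all candidates and query each of them. By the Mecke formula, (4) with $V=\mathbb R^d$, and (6),
$$
\mathbb EQ(T)\le\lambda N+6\lambda^2N\big(b\varphi_a(\sigma^2T)\big)^{d/2}\le7\lambda^2N\cdot N^{\min(\rho T,1)}.
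$$

*Step 6.* Store the candidates of each group and query its points $y$. The stored points have intensity $\lambda$ on $W_g$, so the bound of Step 3 applies again.

Each of the three steps makes $O(\lambda N)$ operations in expectation. Lemma 17 thus applies with $K=O(\lambda^2N)$, giving cost $\tilde O(dN^{1+\rho+\zeta})$ and an additional error of $\tilde O(N^{-8})$.

The remaining work has cost $\tilde O(dN)$. Indeed, the graph has $O(\lambda N)$ expected vertices and edges by (2) and (4). On the event of Proposition 7, Step 6 inspects at most $(D+1)|S_y|$ points for each $y$, and $\mathbb E|S_y|=\lambda$. ∎

*Proof of Theorem 9.* If $N$ is bounded by a constant or $L\ge N$, use the farthest-first traversal of Gonzalez (1985). Its shortest prefix with resolution at most $R_\ell$ has separation greater than $R_\ell$, and hence at most $\operatorname{cov}_{\boldsymbol x}(R_\ell/2)$ points. These prefixes and their assignments take $O(dN^2+dNL)=O(dNL)$ steps to compute, and we link them as described below. From now on, assume that $N$ is large and $L<N$.

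*One level.* Take $\rho$ and $\sigma$ from Proposition 8, put $\zeta=\frac12(\frac12-\rho)$, and run Algorithm 2 at radius $R$.

If $A>100$, then $N>10^d$, so $3^d\le N^{0.48}\le N^\rho$. Lemma 18(b) gives a level with resolution at most $R$ and separation greater than $R$. It has at most $\operatorname{cov}_{\boldsymbol x}(R/2)$ points.

Otherwise, Lemma 18(a) gives $\boldsymbol y$. Proposition 8 or Lemma 15 then gives a set $\boldsymbol z$ for which, in the original units, $\|y-z(y)\|\le R/\sigma$ and $\operatorname{sep}(\boldsymbol z)>R$. Reassign each data point from its $y$ to $z(y)$. Its distance from that node is at most
$$
(1-1/\sigma)R+R/\sigma=R .
$$
Put $c=\frac12\sqrt\rho\,(1-1/\sigma)<\frac12$. A ball of radius $cR$ contains at most one point of $\boldsymbol y$, so $|\boldsymbol z|\le|\boldsymbol y|\le\operatorname{cov}_{\boldsymbol x}(cR)$.

In all cases, the level has cost $\tilde O(dN^{1+\rho+\zeta})$ and error at most $3N^{-3}$.

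*The tree.* Let $\boldsymbol z_0$ consist of the mean of the data, which has resolution $d_{\max}\le R_0$. Construct the other levels independently at radii $R_1,\dots,R_L$. Every node at level $\ell\ge1$ has some data point $x$ assigned to it. Choose one, and let the node's parent be the node to which $x$ is assigned at level $\ell-1$. The two nodes are at distance at most $R_\ell+R_{\ell-1}=\frac32R_{\ell-1}$. The whole construction has cost $t_0=\tilde O(dN^{1+\rho+\zeta}L)$ and error at most $3N^{-2}$.

*A worst-case bound.* Make up to $\lceil2\log_2N\rceil$ independent attempts, abandoning each after $4t_0$ steps, and return the first tree completed. By Markov's inequality, an attempt yields no tree with probability at most $\frac14+3N^{-2}\le\frac12$. The probability that no tree is returned, or that some attempt is incorrect, is at most
$$
N^{-2}+3N^{-2}\lceil2\log_2N\rceil\le1/N .
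$$
Since $\rho+\zeta<\frac12$, the total number of steps is $O(dN^{3/2}L)$.

*The nearly linear cases.* Apply Lemma 18 with $\tau/2$ and $\tau/4$ in place of $\rho$ and $\zeta$. If $d\le\frac\tau3\log N$, then $3^d\le N^{\tau/2}$, and part (b) constructs each level. If $d\ge51\log N$, then $A\le e^{2/51}<1.04$, and part (a) together with Lemma 15 does so, with $c=\frac12\sqrt{\tau/2}\,(1-1/\sigma)$. The rest of the argument is unchanged. ∎

## Appendix D. The Ratio of Separation to Resolution

*Proof of Theorem 11.* Take $\varepsilon=1$ and put $\sigma=\sigma_*-\eta$. If $\sigma\le1$, a greedy net suffices, so assume $\sigma>1$.

Write $A=N^{2/d}$. The number $\sigma_*^2\le2$ is the smaller root of $T-T^2/(4A)=1$. Put $\Delta=\sigma_*^2-\sigma^2\ge2\eta$. Since $A\ge1$ and $\sigma_*^2+\sigma^2\le4-\Delta$, we have
$$
1-\varphi_A(\sigma^2)=\Delta\Big(1-\frac{\sigma_*^2+\sigma^2}{4A}\Big)\ge\frac{\Delta^2}4\ge\eta^2 .
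$$

Now $\sigma_*\to1$ as $A\to\infty$, whereas $\sigma_*>1+\eta$. Thus $A$ is bounded in terms of $\eta$, which gives $\log N=O_\eta(d)$ and $\lambda=O_\eta(d^4)$. With $a=A$ and $b=1$, the left side of (2) is at most $O_\eta(d^4)(1-\eta^2)^{d/2}$. This is at most $1$ for $d\ge d_0(\eta)$, and Proposition 7 gives the required set. Performing all searches exhaustively takes $O(d\lambda^2N^2)$ expected steps. ∎

The last argument adapts the simplex bound for packing-coverings of $\mathbb R^n$ (Ryshkov, 1974) to centers in a larger space.

*Proof of Proposition 12.* Let $0<\delta<1$, and let $\boldsymbol x$ be a finite subset of the cube $[0,5]^n$ that is within distance $\delta$ of every point of the cube. If $\operatorname{res}_{\boldsymbol x}(\boldsymbol z)\le1$, the balls $B(z,1+\delta)$, $z\in\boldsymbol z$, cover the cube. None of them meets two opposite faces.

Lebesgue's covering theorem states that in any finite closed cover of the $n$-cube with this property, some $n+1$ members have a common point (Hurewicz and Wallman, 1941, Chapter IV). Let $p$ be such a point, and let $z_0,\dots,z_n$ be the corresponding centers. Then
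$$
\binom{n+1}2\operatorname{sep}(\boldsymbol z)^2\le\sum_{i<j}\|z_i-z_j\|^2\le(n+1)\sum_i\|z_i-p\|^2\le(n+1)^2(1+\delta)^2 .
$$
Hence $\operatorname{sep}(\boldsymbol z)\le(1+\delta)\sqrt{2(n+1)/n}$, which is at most $\sqrt2+\eta$ for large $n$ and small $\delta$. ∎
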